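\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath, amssymb, cite}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\upshape}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\upshape}
\spnewtheorem{assump}[thm]{Assumption}{\bfseries}{\upshape}
\numberwithin{equation}{section}

\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\ran}{\mathop{\rm ran}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Polynomial Input-to-state Stability under Small-gain Feedback
and the Cotype of the State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial Input-to-state Stability under Small-gain Feedback}
\institute{}
\maketitle

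\begin{abstract}
We ask whether polynomial input-to-state stability of a linear system with
a bounded input operator survives nonlinear feedback that satisfies the
small-gain condition. The answer depends on the geometry of the state space.
If this space has cotype $q<\infty$, then an open-loop decay rate
$t^{-1/\alpha}$ yields the closed-loop rate $t^{-1/\beta}$ whenever
$\beta\geq\alpha$ and $\beta>q$. For $q>2$, no other $\beta$ works for all
such spaces and all time-varying feedback laws. For Hilbert state and input
spaces and $\alpha\neq2$, the best value is $\beta=\max\{\alpha,2\}$.
Without finite cotype, polynomial decay can be lost entirely.
In contrast, time-invariant, globally Lipschitz small-gain feedback preserves
the original rate, however large its Lipschitz constant, if the input
operator is compact and the state space contains no copy of $c_0$.
This fails if Lipschitz continuity is replaced by any modulus of continuity
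$\chi$ with $\chi(r)/r\to\infty$ as $r\to0$.
\end{abstract}

\section{Introduction}
Let $X$ and $U$ be Banach spaces, and consider the feedback system
\begin{equation}
\label{eq:loop}
\dot x(t)=Ax(t)+B\big(f(t,x(t))+u(t)\big),\quad t\geq0;\qquad x(0)=x_0\in X,
\end{equation}
where $A$ generates a $C_0$-semigroup $(T(t))_{t\geq0}$ on $X$, the linear
operator $B:U\to X$ is bounded, and the feedback law $f$ is continuous.
We work under two hypotheses:
\begin{itemize}
\item the open loop, obtained for $f=0$, is {\em polynomially input-to-state
stable (ISS) with parameter $\alpha>0$} and has gain $\gamma$, which means
that the semigroup is uniformly bounded and the open-loop solutions with
$x_0\in D(A)$ satisfy
\[
\|x(t)\|\leq\frac{M\|x_0\|_A}{(1+t)^{1/\alpha}}+\gamma\|u\|_\infty,
\]
where $\|\cdot\|_A$ is the graph norm;
\item the feedback law satisfies the {\em small-gain condition}
$\|f(t,\xi)\|\leq k\|\xi\|$ with $\gamma k<1$.
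\end{itemize}
Is the closed loop \eqref{eq:loop} polynomially ISS, and if so,
with which parameter?

Much of the usefulness of ISS \cite{Sontag1989} comes from the fact that it
is preserved in feedback loops of small gain \cite{Jiang1994}.
Infinite-dimensional versions of this principle are available for uniform
ISS; see, e.g., \cite{Guiver2019,Mironchenko2021}.
Polynomial ISS was introduced by Wakaiki \cite{Wakaiki2022}, who gave several
criteria for linear systems to have this property. Its behavior under
small-gain feedback does not seem to have been examined. The usual
proofs restart the ISS estimate at later times. This is not possible here,
because the estimate requires a bound on the graph norm of the state and
returns only a bound on its norm.

The closest earlier results treat special classes of feedback.
Paunonen \cite{Paunonen2012,Paunonen2014} proved that polynomial stability
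on Hilbert spaces is preserved under linear time-invariant perturbations and
couplings satisfying range conditions. Paunonen and Seifert
\cite{Paunonen2025} obtained polynomial decay rates for contraction semigroups
with monotone nonlinear damping. Marx \cite{Marx2026} established
semi-uniform ISS of passive systems with saturated feedback whose
unsaturated loop is exponentially stable. We assume neither linearity
nor monotonicity of $f$, and we allow Banach spaces.

Our first result is that the closed-loop rate is governed by the Rademacher
cotype of $X$. If $X$ has cotype $q<\infty$, then the solutions of
\eqref{eq:loop} satisfy a polynomial ISS estimate with every parameter
$\beta$ such that
\begin{equation}
\label{eq:range}
\beta\geq\alpha\quad\text{and}\quad\beta>q
\end{equation}
(Theorem~\ref{thm:cotype}). In particular, decay rates slower than $t^{-1/q}$
are preserved. If $X$ and $U$ are Hilbert spaces, one can take
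$\beta=\max\{\alpha,2\}$, where for $\alpha=2$ we assume that the semigroup
is similar to a contraction semigroup (Theorem~\ref{thm:Hilbert}).
The geometry of Banach spaces has been used to improve admissibility
estimates on bounded time intervals in
\cite{Jacob2022,Preussler2026}; see also \cite{Arora2026}.
Here it determines how fast a system forgets inputs from the distant past.

Our second result identifies feedback laws for which nothing is lost.
Let $f$ be time-invariant and globally Lipschitz with constant $L$.
The parameter $\alpha$ is preserved on every Banach space if $\gamma L<1$.
It is preserved for arbitrarily large $L$ if $B$ is compact and $X$ contains
no isomorphic copy of $c_0$ (Theorem~\ref{thm:Lipschitz}).

Finally, we show that these results are sharp
(Theorems~\ref{thm:sharp} and \ref{thm:endpoint}).
No parameter $\beta<q$ can be guaranteed on spaces of cotype $q$, even
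for a scalar input, an arbitrarily small loop gain, and a time-invariant $f$
with a prescribed modulus of continuity $\chi$, provided that
$\chi(r)/r\to\infty$ as $r\to0$. For instance, such feedback can slow down
a diagonal system on a Hilbert space from $t^{-100}$ to essentially
$t^{-1/2}$. On a suitable reflexive space it destroys polynomial decay
altogether. For $q>2$, the parameter $\beta=q$ can also fail if time-varying
feedback and an infinite-dimensional input space are allowed, so that
\eqref{eq:range} is then the exact range.

Section~\ref{sec:basic} fixes the setting and recalls the facts that we need.
General small-gain feedback is treated in Section~\ref{sec:general} and
time-invariant Lipschitz feedback in Section~\ref{sec:Lipschitz}.
The counterexamples are constructed in Section~\ref{sec:sharp}.

\paragraph*{Notation:}~
All Banach spaces are complex. We put $\mathbb{R}_+:=[0,\infty)$,
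$\mathbb{T}:=\mathbb{R}/\mathbb{Z}$, and $r_+:=\max\{r,0\}$.
The symbol $\mathcal{L}(U,X)$ stands for the bounded linear operators from
$U$ to $X$. We write $R(\lambda,A):=(\lambda I-A)^{-1}$ and
$\|\xi\|_A:=\|\xi\|+\|A\xi\|$. Inputs belong to
$L^\infty(\mathbb{R}_+,U)$, whose norm is $\|\cdot\|_\infty$.
The class $\mathcal{K}$ consists of the continuous, strictly increasing
functions on $\mathbb{R}_+$ that vanish at $0$, and $\mathcal{K}_\infty$
of its unbounded members. A continuous function $\kappa$ belongs to
$\mathcal{KL}$ if $\kappa(\cdot,t)\in\mathcal{K}$ for $t\geq0$ and
$\kappa(r,\cdot)$ decreases strictly to $0$ for $r>0$.
The positive constants $c$ and $C$ may change from line to line.

\section{Basic facts on polynomial input-to-state stability and cotype}
\label{sec:basic}
Let $A$ generate a $C_0$-semigroup $(T(t))_{t\geq0}$ on $X$, let
$B\in\mathcal{L}(U,X)$, and let $f:\mathbb{R}_+\times X\to U$ be continuous.
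We denote the system \eqref{eq:loop} by $\Sigma_f(A,B)$, and we write
$\Sigma_{\mathrm{lin}}(A,B)$ if $f=0$. Set
\[
\Phi_tv:=\int_0^tT(t-s)Bv(s)\dd s.
\]
A {\em mild solution} of $\Sigma_f(A,B)$ on an interval starting at $0$
is a continuous function $x$ that satisfies
\begin{equation}
\label{eq:mild}
x(t)=T(t)x_0+\Phi_tv,\qquad v(t):=f(t,x(t))+u(t),
\end{equation}
on this interval. The system is {\em forward complete} if every $x_0\in X$
and every input $u$ give rise to exactly one mild solution on $\mathbb{R}_+$.
The following definition is taken from \cite{Wakaiki2022}. We use it also
for time-varying $f$, with initial time $0$.

\begin{defn}
A forward complete system $\Sigma_f(A,B)$ is {\em polynomially ISS with
parameter $\beta>0$} if there are $\mu_0,\mu\in\mathcal{K}_\infty$ and
$\kappa\in\mathcal{KL}$ such that, for all inputs $u$ and all $t\geq0$,
\begin{align*}
\|x(t)\|&\leq\mu_0(\|x_0\|)+\mu(\|u\|_\infty)&&\forall x_0\in X,\\
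\|x(t)\|&\leq\kappa(\|x_0\|_A,t)+\mu(\|u\|_\infty)&&\forall x_0\in D(A),
\end{align*}
and $\kappa(r,t)=O(t^{-1/\beta})$ as $t\to\infty$ for each $r>0$.
\end{defn}

A larger parameter thus corresponds to slower decay.
By Lemma~4.2 of \cite{Wakaiki2022}, $\Sigma_{\mathrm{lin}}(A,B)$ is
polynomially ISS with parameter $\alpha$ if and only if there is $M\geq1$ with
\begin{equation}
\label{eq:poly}
\|T(t)\|\leq M,\quad
\|T(t)\xi\|\leq\frac{M\|\xi\|_A}{(1+t)^{1/\alpha}}
\qquad\forall t\geq0,~\forall\xi\in D(A),
\end{equation}
and the {\em gain}
\[
\gamma:=\sup\{\|\Phi_tv\|:t\geq0,~\|v\|_\infty\leq1\}
\]
is finite.

\begin{assump}
\label{assump:main}
The system $\Sigma_{\mathrm{lin}}(A,B)$ is polynomially ISS with parameter
$\alpha>0$ and has gain $\gamma$. The map $f:\mathbb{R}_+\times X\to U$ is
continuous, and there is $k>0$ such that $\gamma k<1$ and
$\|f(t,\xi)\|\leq k\|\xi\|$ for all $t\geq0$ and $\xi\in X$.
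\end{assump}

Under this assumption, every mild solution satisfies
\begin{equation}
\label{eq:UGS}
\|x(t)\|\leq\frac{M\|x(s)\|+\gamma\|u\|_\infty}{1-\gamma k}
\qquad\text{for }0\leq s\leq t.
\end{equation}
Indeed, the maximum $m$ of $\|x\|$ on $[s,t]$ obeys
$m\leq M\|x(s)\|+\gamma(km+\|u\|_\infty)$.
Hence only the decay estimate in the definition of polynomial ISS is at issue.

\begin{defn}
A Banach space $X$ has {\em cotype $q\in[2,\infty)$} if there is $C_q>0$
such that, for all finite families $\xi_1,\dots,\xi_N\in X$,
\[
\Bigg(\sum_{j=1}^N\|\xi_j\|^q\Bigg)^{1/q}
\leq\frac{C_q}{2^N}\sum_{\epsilon\in\{-1,1\}^N}
\Bigg\|\sum_{j=1}^N\epsilon_j\xi_j\Bigg\|.
\]
\end{defn}

For $1\leq p<\infty$, closed subspaces of $L^p$-spaces have cotype
$\max\{p,2\}$. If $Z$ has cotype $q$, then so does $\ell^q(Z)$.
A space of finite cotype contains no isomorphic copy of $c_0$.
For these facts and the following theorem of Bessaga and Pe{\l}czy\'nski,
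we refer to \cite{Albiac2016}.

\begin{thm}
\label{thm:BP}
Suppose that $X$ contains no isomorphic copy of $c_0$. If the sums
$\sum_{n=1}^N\epsilon_n\xi_n$ are bounded in $X$, uniformly over all
$N\in\mathbb{N}$ and all scalars $\epsilon_n$ of modulus one,
then $\sum_n\xi_n$ converges.
\end{thm}

\section{Decay rates under general small-gain feedback}
\label{sec:general}
We begin this section by estimating the response of the open loop to
polynomially decaying inputs. The closed-loop estimate for spaces of finite
cotype is deduced next. Hilbert spaces, where the endpoint can be reached,
are considered last.

\subsection{Response to polynomially decaying inputs}
For a compact interval $J\subset\mathbb{R}_+$ and $\tau\geq0$, define
\[
\Gamma(J):=\sup_{\|v\|_\infty\leq1}\left\|\int_JT(s)Bv(s)\dd s\right\|,
\qquad
\eta(\tau):=\sup_{t\geq\tau}\Gamma([\tau,t]).
\]
Thus $\eta(\tau)$ is the gain from the part of the input that is older than
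$\tau$. The set function $\Gamma$ is monotone with respect to inclusion,
$\eta$ is nonincreasing, $\eta(0)=\gamma$, and
\begin{equation}
\label{eq:shift}
\Gamma(J+h)\leq M\Gamma(J)\qquad\forall h\geq0.
\end{equation}

The first part of the next lemma is a standard argument from the theory of
vector measures \cite[Chapter~I]{Diestel1977}. The second part exploits that
a short input can be repeated many times, with arbitrary signs,
without increasing its supremum norm.

\begin{lem}
\label{lem:memory}
Suppose that $\|T(t)\|\leq M$ for all $t\geq0$ and that $\gamma<\infty$.
\begin{enumerate}
\item If $X$ contains no isomorphic copy of $c_0$, then $\eta(\tau)\to0$
as $\tau\to\infty$.
\item If $X$ has cotype $q$, then for $0<s\leq t/2$,
\[
\Gamma([t-s,t])\leq MC_q\left(\frac{4s}{t}\right)^{1/q}\eta(t/2).
\]
\end{enumerate}
\end{lem}
\begin{proof}
1. Otherwise, there are $\varepsilon>0$, times $\tau_1<\tau_2<\cdots$, and
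inputs $v_n$ with $\|v_n\|_\infty\leq1$ such that
\[
\xi_n:=\int_{\tau_n}^{\tau_{n+1}}T(s)Bv_n(s)\dd s
\]
satisfies $\|\xi_n\|\geq\varepsilon$ for all $n$. Concatenating the inputs
$\epsilon_nv_n$, we obtain $\|\sum_{n\leq N}\epsilon_n\xi_n\|\leq\gamma$
whenever $|\epsilon_n|=1$. This contradicts Theorem~\ref{thm:BP}.

2. Let $N:=\lfloor t/(2s)\rfloor$, so that $N\geq t/(4s)$. The intervals
\[
J_j:=[t-js,\,t-(j-1)s],\qquad j=1,\dots,N,
\]
lie in $[t/2,t]$ and have disjoint interiors. If
$\xi_j=\int_{J_j}T(r)Bv_j(r)\dd r$ with $\|v_j\|_\infty\leq1$, then
$\|\sum_j\epsilon_j\xi_j\|\leq\eta(t/2)$ for every choice of signs.
We apply the cotype inequality and take the supremum over $v_1,\dots,v_N$
to get
\[
\sum_{j=1}^N\Gamma(J_j)^q\leq C_q^q\,\eta(t/2)^q.
\]
By \eqref{eq:shift}, $\Gamma(J_1)\leq M\Gamma(J_j)$ for each $j$.
Hence $\Gamma(J_1)\leq MC_qN^{-1/q}\eta(t/2)$.
\qed
\end{proof}

It follows that a suitable polynomial weight changes the gain
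arbitrarily little.

\begin{prop}
\label{prop:weighted}
Suppose that $\|T(t)\|\leq M$ for all $t\geq0$, that $\gamma<\infty$, and
that $X$ has cotype $q$. For all $a\in(0,1/q)$ and $\varepsilon>0$, there is
$t_0\geq1$ such that for every $t\geq0$ and every input $v$,
\[
\|v(s)\|\leq\frac{1}{(t_0+s)^a}\text{~~a.e.\ on }[0,t]
\quad\Rightarrow\quad
\|\Phi_tv\|\leq\frac{\gamma+\varepsilon}{(t_0+t)^a}.
\]
\end{prop}
\begin{proof}
Choose $\delta\in(0,1/2)$ with
$\gamma(1-\delta)^{-a}\leq\gamma+\varepsilon/2$.
Let $t_0\geq1$, let $v$ satisfy the bound on the left, and set
$\theta:=t_0+t$. Define $g(s):=\theta^av(t-s)$ for $0\leq s\leq t$ and
$g(s):=0$ for $s>t$. Then
\[
\theta^a\Phi_tv=\int_0^\theta T(s)Bg(s)\dd s,\qquad
\|g(s)\|\leq(1-s/\theta)^{-a}\quad\text{a.e.\ on }[0,\theta).
\]
We divide $[0,\theta)$ into $[0,\delta\theta]$, $[\delta\theta,\theta/2]$, and
\[
J_j:=[\theta-2^{-j}\theta,\,\theta-2^{-j-1}\theta],\qquad j\in\mathbb{N}.
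\]
On these intervals, $\|g\|$ is bounded by $(1-\delta)^{-a}$, $2^a$, and
$2^{(j+1)a}$, respectively. Since $J_j\subset[\theta-2^{-j}\theta,\theta]$,
the second part of Lemma~\ref{lem:memory} gives
$\Gamma(J_j)\leq MC_q2^{(2-j)/q}\eta(\theta/2)$. Consequently,
\[
\theta^a\|\Phi_tv\|\leq\frac{\gamma}{(1-\delta)^a}
+\Bigg(2^a+MC_q\sum_{j=1}^\infty2^{(j+1)a+(2-j)/q}\Bigg)\eta(\delta t_0).
\]
The series converges because $a<1/q$. By the first part of
Lemma~\ref{lem:memory}, the second term is at most $\varepsilon/2$
if $t_0$ is large enough.
\qed
\end{proof}

In particular, inputs of order $O(t^{-a})$ with $0<a<1/q$ produce responses
$\Phi_tv$ of the same order. For linear systems on spaces of cotype $q$,
this adds a rate to the convergence property in Corollary~3.12 of
\cite{Wakaiki2022}.

\subsection{State spaces of finite cotype}
We can now run the small-gain argument in a weighted norm, as is classically
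done with exponential weights \cite{Desoer1975}.

\begin{thm}
\label{thm:cotype}
Let Assumption~\ref{assump:main} hold, and let $X$ have cotype $q<\infty$.
If $\beta\geq\alpha$ and $\beta>q$, then there is $C>0$, depending on $f$
only through $k$, such that every mild solution of $\Sigma_f(A,B)$ with
$x_0\in D(A)$ satisfies
\[
\|x(t)\|\leq\frac{C\|x_0\|_A}{(1+t)^{1/\beta}}
+\frac{\gamma}{1-\gamma k}\|u\|_\infty
\]
on its interval of existence. In particular, if $\Sigma_f(A,B)$ is forward
complete, then it is polynomially ISS with parameter $\beta$.
\end{thm}
\begin{proof}
Set $a:=1/\beta$, choose $\varepsilon>0$ with $(\gamma+\varepsilon)k<1$,
and take $t_0$ from Proposition~\ref{prop:weighted}.
Put $d:=\|u\|_\infty$ and $d_1:=\gamma d/(1-\gamma k)$, so that
$\gamma(kd_1+d)=d_1$. For a mild solution $x$ on $[0,t_1]$, let
\[
S:=\max_{0\leq s\leq t_1}(t_0+s)^a\big(\|x(s)\|-d_1\big)_+.
\]
The function $v$ in \eqref{eq:mild} satisfies
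$\|v(s)\|\leq kS(t_0+s)^{-a}+(kd_1+d)$ almost everywhere on $[0,t_1]$.
Dividing $v(s)$ in proportion to these two terms, we write $v=v_1+v_2$ with
$\|v_1(s)\|\leq kS(t_0+s)^{-a}$ and $\|v_2(s)\|\leq kd_1+d$.
Since $a\leq1/\alpha$, we obtain from \eqref{eq:poly} and
Proposition~\ref{prop:weighted} that
\[
\|x(t)\|\leq\frac{M\|x_0\|_A}{(1+t)^a}
+\frac{(\gamma+\varepsilon)kS}{(t_0+t)^a}+d_1\qquad\forall t\in[0,t_1].
\]
As $t_0+t\leq t_0(1+t)$, this implies
$S\leq Mt_0^a\|x_0\|_A+(\gamma+\varepsilon)kS$.
The estimate follows with $C:=Mt_0^a/(1-(\gamma+\varepsilon)k)$.
Together with \eqref{eq:UGS}, it gives the last assertion.
\qed
\end{proof}

\begin{rem}
Interconnections of two systems are included. For $j=1,2$, let
$\Sigma_{\mathrm{lin}}(A_j,B_j)$ be polynomially ISS with parameter
$\alpha_j$ and gain $\gamma_j>0$ on a space of cotype $q$.
Couple the systems by $v_1=f_1(t,x_2)+u_1$ and $v_2=f_2(t,x_1)+u_2$, where
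$f_j$ is continuous, $\|f_j(t,\xi)\|\leq k_j\|\xi\|$ with $k_j>0$, and
$\gamma_1k_1\gamma_2k_2<1$. With $s_j:=(\gamma_jk_j)^{1/2}$, equip the product
state space with the norm $\max_j\|\xi_j\|/s_j$ and the product input space
with the norm $\max_j\gamma_j\|v_j\|/s_j$. The product state space has
cotype $q$, and Assumption~\ref{assump:main} holds with
$\alpha=\max\{\alpha_1,\alpha_2\}$, $\gamma\leq1$, and $k=s_1s_2<1$.
\end{rem}

\subsection{Case where the state and input spaces are Hilbert spaces}
In the Hilbert space setting, the $L^2$-gain is dominated by $\gamma$.
We combine this with the averaging argument behind Datko's theorem, which has
been applied to polynomially stable semigroups in
\cite{WakaikiDecay,Paunonen2024}.

\begin{thm}
\label{thm:Hilbert}
Let Assumption~\ref{assump:main} hold with Hilbert spaces $X$ and $U$.
If $\alpha=2$, assume in addition that $(T(t))_{t\geq0}$ is similar to a
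contraction semigroup. Set $\beta:=\max\{\alpha,2\}$. Then there is $C>0$
such that every mild solution of $\Sigma_f(A,B)$ with $x_0\in D(A)$ satisfies
\[
\|x(t)\|\leq C\left(\frac{\|x_0\|_A}{(1+t)^{1/\beta}}+\|u\|_\infty\right)
\]
on its interval of existence. In particular, if $\Sigma_f(A,B)$ is forward
complete, then it is polynomially ISS with parameter $\beta$.
\end{thm}
\begin{proof}
For $\re\lambda>0$ and $v_0\in U$, we have
$R(\lambda,A)Bv_0=\int_0^\infty T(s)Be^{-\lambda s}v_0\dd s$.
Therefore $\|R(\lambda,A)B\|\leq\gamma$.
Let $t>0$ and extend $v\in L^2(0,t;U)$ by zero. Applying Plancherel's theorem
on the line $\re\lambda=\sigma$ and letting $\sigma\downarrow0$, we see that
the norm of $s\mapsto\Phi_sv$ in $L^2(0,t;X)$ is at most
$\gamma\|v\|_{L^2(0,t;U)}$. Thus \eqref{eq:mild} yields
\[
(1-\gamma k)\|x\|_{L^2(0,t;X)}
\leq\|T(\cdot)x_0\|_{L^2(0,t;X)}+\gamma\sqrt t\,\|u\|_\infty.
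\]
There is $s\in[0,t]$ with $\|x(s)\|\leq t^{-1/2}\|x\|_{L^2(0,t;X)}$.
Using \eqref{eq:UGS} with this $s$, we arrive at
\begin{equation}
\label{eq:average}
\|x(t)\|\leq C\left(\frac1t\int_0^t\|T(s)x_0\|^2\dd s\right)^{1/2}
+C\|u\|_\infty.
\end{equation}
For $\alpha\neq2$, the assertion follows by inserting \eqref{eq:poly}.

Let $\alpha=2$. Applying \eqref{eq:poly} twice gives
$\|T(t)\xi\|\leq C(1+t)^{-1}\|\xi\|_{D(A^2)}$ for $\xi\in D(A^2)$. Hence
$\|T(t)x_0\|\leq CK((1+t)^{-1},x_0)$, where $K$ is the $K$-functional of the
couple $(X,D(A^2))$. For an invertible generator of a contraction semigroup
on a Hilbert space, one has $(X,D(A^2))_{1/2,2}=D(A)$ with equivalent norms
\cite[Chapter~4]{Lunardi2018}. This identity is invariant under similarity,
and $A$ is invertible by \cite[Theorem~1.1]{Batty2008}. Therefore,
\[
\int_0^\infty\|T(t)x_0\|^2\dd t
\leq C\int_0^1K(s,x_0)^2\frac{\mathrm{d}s}{s^2}\leq C\|x_0\|_A^2,
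\]
and \eqref{eq:average} again gives the assertion.
\qed
\end{proof}

If $\alpha=2$ and the similarity assumption is omitted, then
\eqref{eq:average} still gives the estimate with an additional factor
$\sqrt{\log(2+t)}$ in the first term.

\section{Preservation of decay rates under time-invariant Lipschitz feedback}
\label{sec:Lipschitz}
In this section, $f$ does not depend on $t$. A time shift of a solution is
then a solution for the shifted input, and comparing the two gives regularity
in time. This device is familiar from the theory of nonlinear contraction
semigroups, and propagation of time regularity is also central to
\cite{Marx2026}. In case (b) below, the loop need not be contractive.
Contractivity is replaced by the fact that old inputs have small gain
(Lemma~\ref{lem:memory}), while recent inputs are smoothed up to a small error.

\begin{thm}
\label{thm:Lipschitz}
Let Assumption~\ref{assump:main} hold with a time-invariant map $f:X\to U$
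that is globally Lipschitz with constant $L$. Suppose that one of the
following conditions is satisfied:
\begin{enumerate}
\item[{\em (a)}] $\gamma L<1$.
\item[{\em (b)}] $X$ contains no isomorphic copy of $c_0$, and
$\|T(h)B-B\|\to0$ as $h\downarrow0$.
\end{enumerate}
Then $\Sigma_f(A,B)$ is polynomially ISS with parameter $\alpha$.
More precisely, there is $C>0$ such that for all $x_0\in D(A)$,
all inputs $u$, and all $t\geq0$,
\[
\|x(t)\|\leq C\left(\frac{\|x_0\|_A}{(1+t)^{1/\alpha}}+\|u\|_\infty\right).
\]
\end{thm}

The condition on $B$ in (b) holds if $B$ is compact, and in particular
if $U$ is finite-dimensional. It also holds if
$\ran(B)\subset D((-A)^\theta)$ for some $\theta>0$.

\begin{proof}
The system is forward complete because $f$ is globally Lipschitz.
Put $r:=\|x_0\|_A$ and $d:=\|u\|_\infty$, and let $x$ and $v$ be as in
\eqref{eq:mild}. By \eqref{eq:UGS},
\[
\|x\|_\infty+\|v\|_\infty\leq C(r+d).
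\]

{\em Step 1.} For $0<h\leq1$, let
$\Delta_h:=\sup_{t\geq0}\|x(t+h)-x(t)\|$, which is finite. We claim that
\begin{equation}
\label{eq:increment}
\Delta_h\leq C(hr+d).
\end{equation}
With $v_h:=v(\cdot+h)-v$, we have
\begin{equation}
\label{eq:difference}
x(t+h)-x(t)=T(t)\big(x(h)-x_0\big)+\int_0^tT(s)Bv_h(t-s)\dd s.
\end{equation}
Moreover, $\|v_h\|_\infty\leq L\Delta_h+2d$ and
\[
\|x(h)-x_0\|\leq Mh\big(\|Ax_0\|+\|B\|\,\|v\|_\infty\big)\leq C(hr+d).
\]
In case (a), it follows that $\Delta_h\leq C(hr+d)+\gamma L\Delta_h$,
which proves \eqref{eq:increment}.

In case (b), define $B_1\in\mathcal{L}(U,X)$ by
$B_1v_0:=\varepsilon^{-1}\int_0^\varepsilon T(s)Bv_0\dd s$.
Then $B_1$ maps into $D(A)$, and
$AB_1=\varepsilon^{-1}(T(\varepsilon)B-B)$ is bounded.
By Lemma~\ref{lem:memory} and the hypothesis on $B$, we can choose first
$\tau>0$ and then $\varepsilon>0$ so that
\[
\nu:=\eta(\tau)+M\tau\|B-B_1\|\quad\text{satisfies}\quad\nu L\leq\frac12.
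\]
Let $\sigma:=\min\{t,\tau\}$. The integral in \eqref{eq:difference} differs
from $\int_0^\sigma T(s)B_1v_h(t-s)\dd s$ by at most $\nu\|v_h\|_\infty$ in
norm. The function $V(s):=\int_s^{s+h}v(s')\dd s'$ is a primitive of $v_h$,
and $\|V\|_\infty\leq h\|v\|_\infty$. Integration by parts gives
\begin{align*}
\int_0^\sigma T(s)B_1v_h(t-s)\dd s
={}&B_1V(t)-T(\sigma)B_1V(t-\sigma)\\
&+\int_0^\sigma T(s)AB_1V(t-s)\dd s.
\end{align*}
The norm of the right-hand side is at most
$Mh(2\|B_1\|+\tau\|AB_1\|)\|v\|_\infty$. Altogether,
$\Delta_h\leq C(hr+d)+\Delta_h/2$, and \eqref{eq:increment} follows.

{\em Step 2.} We show that
\begin{equation}
\label{eq:restart}
\|T(s)x(t)\|\leq C\left(\frac{r}{(1+s)^{1/\alpha}}+d\right)
\qquad\forall s,t\geq0.
\end{equation}
Since $T(h)x(t)-x(t)=x(t+h)-x(t)-\Phi_hv(t+\cdot)$, Step~1 implies
\[
\|T(h)x(t)-x(t)\|\leq C(hr+d)\qquad\forall h\in(0,1].
\]
Hence $\xi_h:=h^{-1}\int_0^hT(s')x(t)\dd s'\in D(A)$ satisfies
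\[
\|x(t)-\xi_h\|\leq C(hr+d),\qquad h\|\xi_h\|_A\leq C(hr+d).
\]
For $h:=(1+s)^{-1/\alpha}$, the estimates \eqref{eq:poly} give
$\|T(s)x(t)\|\leq M\|x(t)-\xi_h\|+Mh\|\xi_h\|_A$.
This proves \eqref{eq:restart}.

{\em Step 3.} Define $Y(t):=\sup_{s\geq t}\|x(s)\|$. From
$x(t+s)=T(s)x(t)+\Phi_sv(t+\cdot)$ and \eqref{eq:restart}, we obtain
\[
Y(t+s)\leq C\left(\frac{r}{(1+s)^{1/\alpha}}+d\right)+\gamma kY(t)
\qquad\forall s,t\geq0.
\]
We use this with $t/(n+1)$ and $t/(n^2+n)$ in place of $t$ and $s$.
For every $n\in\mathbb{N}$, the result is
\[
Y\Big(\frac tn\Big)\leq
C(n^2+n)^{1/\alpha}\left(\frac{r}{(1+t)^{1/\alpha}}+d\right)
+\gamma k\,Y\Big(\frac{t}{n+1}\Big).
\]
Since $Y$ is bounded and $\gamma k<1$, iteration leads to
\[
Y(t)\leq C\left(\frac{r}{(1+t)^{1/\alpha}}+d\right)
\sum_{n=1}^\infty(\gamma k)^{n-1}(n^2+n)^{1/\alpha},
\]
and the series converges.
\qed
\end{proof}

Case (b) applies, for example, to the weakly damped Euler--Bernoulli beam in
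Example~4.9 of \cite{Wakaiki2022}, which has a Hilbert state space, a scalar
input, and $\alpha=1$. Case (a) has the following consequence for semigroups.

\begin{cor}
Let $X$ and $U$ be Banach spaces, and let $\Sigma_{\mathrm{lin}}(A,B)$ be
polynomially ISS with parameter $\alpha$ and gain $\gamma$.
If $H\in\mathcal{L}(X,U)$ satisfies $\gamma\|H\|<1$, then
$\Sigma_{\mathrm{lin}}(A+BH,B)$ is polynomially ISS with parameter $\alpha$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:Lipschitz} with $f=H$, and note that the graph norms
of $A$ and $A+BH$ are equivalent.
\qed
\end{proof}

No logarithmic factor appears here, although such a factor is unavoidable
when decay rates on general Banach spaces are derived from resolvent growth
alone \cite{Batty2008,Borichev2010}.

\section{Sharpness of the decay rates}
\label{sec:sharp}
The examples in this section are direct sums of finite-dimensional systems,
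each of which stores its input for a long time. After describing these
blocks, we construct time-invariant feedback laws that lower the decay rate.
We then turn to the borderline case $\beta=q$.

\subsection{Band-limited delay lines}
Let $Z$ be either $L^q(\mathbb{T})$ with $2\leq q\leq\infty$ or the Lorentz
space $L^{q,1}(\mathbb{T})$ with $2<q<\infty$. The latter is normed by
\[
\|w\|_{L^{q,1}}:=\frac1q\int_0^1w^*(s)s^{1/q-1}\dd s,
\]
where $w^*$ is the decreasing rearrangement of $|w|$. In both cases, the norm
is translation invariant and monotone in $|w|$, and the indicator function of
an arc of length $l>0$ has norm $l^{1/q}$, where $1/\infty:=0$.

Fix $\alpha>0$. For $N\in\mathbb{N}$, let $E_N\subset Z$ be the space of
trigonometric polynomials of degree at most $N$. Set
$\omega_N:=N^{1/\alpha}+2\pi$, and define $A_N:E_N\to E_N$ and $b_N\in E_N$ by
\[
A_Nw:=\Big(i\omega_N-\frac1N\Big)w-\frac{w'}{N},\qquad
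b_N(\zeta):=\left(\frac{\sin\pi N\zeta}{N\sin\pi\zeta}\right)^2.
\]
The function $Nb_N$ is the Fej\'er kernel. Thus $0\leq b_N\leq1$ and
$\int_{\mathbb{T}}Nb_N=1$.

\begin{lem}
\label{lem:block}
For every $N\in\mathbb{N}$, the following statements hold:
\begin{enumerate}
\item $A_N$ is invertible, $\|e^{tA_N}\|\leq1$, and
$\|e^{tA_N}A_N^{-1}\|\leq e^{-t/N}N^{-1/\alpha}$ for all $t\geq0$.
\item The system $\dot w=A_Nw+b_Nv$ with scalar input has gain at most $2$.
\item If $w(0)=0$ and $v(s)=e^{i\omega_Ns}\psi(s)$ with a continuous function
$\psi\geq0$, then
\[
\left|w(t)\Big(\frac{t-\sigma}{N}\Big)\right|
\geq\frac17\int_{\sigma-1/2}^\sigma\psi(s)\dd s
\qquad\text{for }\frac12\leq\sigma\leq t\leq N.
\]
\end{enumerate}
\end{lem}
\begin{proof}
1. We have $e^{tA_N}w=e^{(i\omega_N-1/N)t}w(\cdot-t/N)$, so that
$\|e^{tA_N}\|=e^{-t/N}$. Bernstein's inequality $\|w'\|\leq2\pi N\|w\|$ holds
on $E_N$ for every translation invariant norm, by the interpolation formula
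of M.~Riesz \cite[Chapter~X]{Zygmund2002}. Hence
$\|A_Nw\|\geq(\omega_N-2\pi)\|w\|=N^{1/\alpha}\|w\|$.

2. If $w(0)=0$ and $\|v\|_\infty\leq1$, then for all $t\geq0$ and
$\zeta\in\mathbb{T}$,
\[
|w(t)(\zeta)|\leq\int_0^\infty e^{-s}Nb_N(\zeta-s)\dd s
\leq\sum_{m=0}^\infty e^{-m}<2.
\]

3. The left-hand side equals
\[
\int_0^te^{-(t-s)/N}b_N\Big(\frac{s-\sigma}{N}\Big)\psi(s)\dd s.
\]
It remains to note that $b_N(s/N)\geq4/\pi^2$ for $|s|\leq1/2$
and that $4/(e\pi^2)>1/7$.
\qed
\end{proof}

We shall combine the first statement with the elementary inequality
\begin{equation}
\label{eq:elementary}
e^{-t/\tau}\tau^{-1/\alpha}\leq Ct^{-1/\alpha}\qquad\forall t,\tau>0,
\end{equation}
in which $C$ depends only on $\alpha$.

\subsection{Loss of decay under time-invariant feedback}

\begin{thm}
\label{thm:sharp}
Let $\alpha>0$, $0<k<1/3$, and $2\leq q\leq\infty$. Let $\chi\in\mathcal{K}$
satisfy $\chi(r)/r\to\infty$ as $r\downarrow0$. There are systems
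$\Sigma_f(A,B)$ with time-invariant $f$ that satisfy
Assumption~\ref{assump:main} with these $\alpha$ and $k$ and with
$\gamma\leq3$, are forward complete, and are not polynomially ISS with any
parameter $\beta<q$. Such a system can be chosen with any one of the following
three sets of properties:
\begin{enumerate}
\item $X$ is reflexive and, if $q<\infty$, has cotype $q$; $U=\mathbb{C}$; and
$|f(\xi)-f(\xi')|\leq\chi(\|\xi-\xi'\|)$ for all $\xi,\xi'\in X$.
\item $X$ is reflexive and, if $q<\infty$, has cotype $q$; and $f$ is
globally Lipschitz.
\item $U=\mathbb{C}$ and $f$ is globally Lipschitz.
\end{enumerate}
If $q=2$, then in cases 1 and 2 the spaces $X$ and $U$ are Hilbert spaces
and $A$ has an orthonormal basis of eigenvectors.
\end{thm}

In the construction, the feedback amplifies a small high-frequency
oscillation $z_n$ until it reaches the amplitude permitted by an uncontrolled
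component $y_n$. This oscillation is recorded by a delay line $w_n$.

\begin{proof}
{\em Step 1: Parameters.}
Let $p:=q$ if $q<\infty$ and $p:=2$ if $q=\infty$. We make the following
choices:
\[
\begin{array}{c|c|c|c|c}
\text{case}&\text{type of direct sum}&U&a_n&g_n\\ \hline
1&\ell^p&\mathbb{C}&1&2^{-n}\\
2&\ell^p&\ell^p&1&1\\
3&c_0&\mathbb{C}&2^{-n}&2^{-n}
\end{array}
\]
Put $L_n:=2a_n/g_n\geq2$ and $\delta_n:=a_n/n$.
In cases 2 and 3, set $\varepsilon_n:=1$. In case 1, we may decrease $\chi$
and assume that $\chi(r)\leq r\log(e+1/r)$. We then choose $r_n>0$ with
$\chi(r)\geq2(L_n+1)r$ on $[0,r_n]$ and set
$\varepsilon_n:=\min\{1/n,\chi(r_n)/2\}$. This ensures that, in case 1,
\begin{equation}
\label{eq:modulus}
2\min\{\varepsilon_n,(L_n+1)r\}\leq\chi(r)\qquad
\forall r\geq0,~\forall n\in\mathbb{N}.
\end{equation}
In all cases, let $\vartheta_n:=k\varepsilon_n\delta_n^{1/\alpha}<1$, and take
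integers $N_n\geq n$ so large that
\begin{equation}
\label{eq:Nn}
s_n:=\frac{\log\omega_{N_n}}{a_n}\leq N_n-1,\qquad
2^{-n}\vartheta_n\geq N_n^{-1/n}.
\end{equation}
In particular, $a_n\geq1/N_n$.

{\em Step 2: The open loop.}
Take $Z=L^q(\mathbb{T})$. Let $X$ be the direct sum, of the type given in the
table, of the spaces
$\mathbb{C},\mathbb{C},E_{N_1},\mathbb{C},\mathbb{C},E_{N_2},\dots$,
and write its elements as $\xi=(y_n,z_n,w_n)_{n\in\mathbb{N}}$.
In cases 1 and 2, $X$ is reflexive, and for $q<\infty$ it is a closed subspace
of an $L^q$-space. Define $A$, with maximal domain, and $B$ by
\begin{align*}
\dot y_n&=(i\delta_n^{-1/\alpha}-\delta_n)y_n,\\
\dot z_n&=(i\omega_{N_n}-a_n)z_n+g_nv_n,\\
\dot w_n&=A_{N_n}w_n+2^{-n}b_{N_n}v_n.
\end{align*}
Here $v_n:=v$ if $U=\mathbb{C}$, and $v_n$ is the $n$-th coordinate of $v$
if $U=\ell^p$. The operator $B$ is bounded. The exponentials
$e^{2\pi im\zeta}$, $|m|\leq N$, are eigenvectors of $A_N$, which gives the
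assertion on $q=2$.

By Lemma~\ref{lem:block}, $A$ is invertible and generates a contraction
semigroup. Using \eqref{eq:elementary} with $\tau=1/\delta_n$ for $y_n$ and
with $\tau=N_n$ for $z_n$ and $w_n$, we get
$\|T(t)A^{-1}\|\leq Ct^{-1/\alpha}$. The gain from $v$ to $(z_n)_n$ is at most
$\sum_n2^{-n}=1$ in case 1, at most $\int_0^\infty e^{-s}\dd s=1$ in case 2,
and at most $\sup_ng_n/a_n=1$ in case 3. The gain from $v$ to $(w_n)_n$ is at
most $2\sum_n2^{-n}=2$. Thus $\Sigma_{\mathrm{lin}}(A,B)$ is polynomially ISS
with parameter $\alpha$, and $\gamma\leq3$.

{\em Step 3: The feedback law.}
For $z\in\mathbb{C}$ and $r\geq0$, let $P(z,r)$ be the point nearest to $z$
in the closed disc with center $0$ and radius $r$. Then
$|P(z,r)-P(z',r')|\leq|z-z'|+|r-r'|$. Define
\[
\rho_n(\xi):=\min\Big\{\varepsilon_n,
\Big(|y_n|-\sup_{m\neq n}|y_m|\Big)_+\Big\},\qquad
f_n(\xi):=P\big(L_nz_n,k\rho_n(\xi)\big).
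\]
The function $f_n$ is Lipschitz with constant $L_n+2k\leq L_n+1$, and
$|f_n(\xi)|\leq k\min\{\varepsilon_n,\|\xi\|\}$. For each $\xi$, at most one
of the numbers $f_n(\xi)$ is nonzero. Set $f:=\sum_nf_n$ if $U=\mathbb{C}$
and $f:=(f_n)_n$ if $U=\ell^p$. Then $\|f(\xi)\|\leq k\|\xi\|$.
Since at most two indices contribute to $f(\xi)-f(\xi')$,
\[
\|f(\xi)-f(\xi')\|\leq
2\sup_{n\in\mathbb{N}}\min\big\{\varepsilon_n,(L_n+1)\|\xi-\xi'\|\big\}.
\]
In cases 2 and 3, $f$ is therefore Lipschitz with constant $6$, and the
closed loop is forward complete. In case 1, $f$ has modulus of continuity
$\chi$ by \eqref{eq:modulus}.

To prove forward completeness in case 1, consider
$f^{(m)}:=\sum_{n\leq m}f_n$. These functions are globally Lipschitz and have
modulus of continuity $\chi$. Moreover, $|f^{(l)}-f^{(m)}|\leq1/m$ for
$l\geq m$. Let $x^{(m)}$ be the solution with feedback $f^{(m)}$ for given
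$x_0$ and $u$. On $[0,t_1]$, the function $\phi:=\|x^{(l)}-x^{(m)}\|$ satisfies
\[
\phi(t)\leq\frac{\|B\|t_1}{m}+\|B\|\int_0^t\chi(\phi(s))\dd s.
\]
Bihari's inequality \cite{Bihari1956} gives
$\int_{\|B\|t_1/m}^{\phi(t)}\mathrm{d}r/\chi(r)\leq\|B\|t$.
Since $\int_0^1\mathrm{d}r/\chi(r)=\infty$, the sequence $(x^{(m)})_m$ is
uniformly Cauchy on $[0,t_1]$. Its limit is a mild solution of
$\Sigma_f(A,B)$. The same inequality shows that this solution is unique.

{\em Step 4: Slowly decaying solutions.}
Fix $n$, let $u=0$, and let $x_0$ have the coordinates
$y_n=\varepsilon_n\delta_n^{1/\alpha}$ and $z_n=1/\omega_{N_n}$, all others
being zero. Then $\|x_0\|_A\leq6$. Along the solution, $f_m(x(t))=0$ for
$m\neq n$, and $k\rho_n(x(t))=\vartheta_ne^{-\delta_nt}$.
Hence $z_n$ solves a scalar equation with Lipschitz right-hand side.
As $P(\cdot,r)$ commutes with rotations, we have
$z_n(t)=e^{i\omega_{N_n}t}\varphi(t)$ and $v_n(t)=e^{i\omega_{N_n}t}\psi(t)$,
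where $\varphi>0$ and
\[
\dot\varphi=-a_n\varphi+g_n\psi,\qquad
\psi=\min\{L_n\varphi,\vartheta_ne^{-\delta_nt}\},\qquad
\varphi(0)=\frac{1}{\omega_{N_n}}.
\]
At every time at which $L_n\varphi(t)e^{\delta_nt}\leq\vartheta_n$, we have
$\dot\varphi=a_n\varphi>0$. Therefore, once $L_n\varphi(t)e^{\delta_nt}$ is at
least $\vartheta_n$, it remains so. This happens no later than $s_n$, since
otherwise $\varphi(s_n)=1$ and $L_n\varphi(s_n)>\vartheta_n$. Consequently,
\[
\psi(t)=\vartheta_ne^{-\delta_nt}\geq e^{-1}\vartheta_n\omega_{N_n}^{-1/n}
\qquad\forall t\in[s_n,s_n+1].
\]
We apply the third part of Lemma~\ref{lem:block} with $t=N_n$ and
$\sigma\in[s_n+1/2,s_n+1]$. It bounds $|w_n(N_n)|$ from below on an arc of
length $1/(2N_n)$, and we obtain
\[
\|x(N_n)\|\geq
\frac{2^{-n}\vartheta_n}{14e}\,\omega_{N_n}^{-1/n}(2N_n)^{-1/q}
\geq cN_n^{-1/q-(1+1/\alpha)/n}.
\]
Here we used \eqref{eq:Nn} and $\omega_N\leq8N^{1/\alpha}$, and $c$ does not
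depend on $n$. Polynomial ISS with parameter $\beta$ would imply
$\|x(N_n)\|\leq\kappa(6,N_n)=O(N_n^{-1/\beta})$ as $n\to\infty$.
This is impossible for $\beta<q$.
\qed
\end{proof}

\begin{rem}
\label{rem:linear}
The same loss occurs under linear time-varying feedback.
For the open loop of case 1, take
\[
f(t,\xi):=k\sum_{n=1}^\infty2^{-n}
e^{i(\omega_{N_n}-\delta_n^{-1/\alpha})t}y_n.
\]
This functional has norm at most $k$ and is norm continuous in $t$.
The initial state of Step~4 produces
$v(t)=e^{i\omega_{N_n}t}2^{-n}\vartheta_ne^{-\delta_nt}$.
Lemma~\ref{lem:block} with $\sigma\in[1/2,1]$ then gives
$\|x(N_n)\|\geq c4^{-n}\vartheta_nN_n^{-1/q}\geq cN_n^{-1/q-2/n}$.
\end{rem}

No parameter $\beta<\alpha$ can be guaranteed either, as the components $y_n$
show. Hence the value $\max\{\alpha,2\}$ in Theorem~\ref{thm:Hilbert} is
optimal. Case 1 with $q=\infty$ shows that finite cotype cannot be replaced by
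reflexivity in Theorem~\ref{thm:cotype}. Finally, take $q>\alpha$.
Remark~\ref{rem:linear} and cases 1, 2, and 3 show, in this order, that
Theorem~\ref{thm:Lipschitz}\,(b) fails without time invariance, without
Lipschitz continuity, without the condition on $B$, and without the condition
on $X$.

\subsection{Case where the parameter equals the cotype}
It remains to decide whether the strict inequality $\beta>q$ in
Theorem~\ref{thm:cotype} is needed. We show that it is needed for every $q>2$.

\begin{thm}
\label{thm:endpoint}
Let $\alpha>0$, $0<k<1/2$, and $2<q<\infty$. There is a forward complete
system $\Sigma_f(A,B)$, with $X$ of cotype $q$, $U=c_0$, and time-varying $f$,
that satisfies Assumption~\ref{assump:main} with these $\alpha$ and $k$ and
with $\gamma\leq2$, and that has a solution with $x_0\in D(A)$, $u=0$, and
\[
\limsup_{t\to\infty}t^{1/q}\|x(t)\|=\infty.
\]
\end{thm}
\begin{proof}
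Take $Z=L^{q,1}(\mathbb{T})$, which has cotype $q$ because $q>2$
\cite{Creekmore1981}. Let $X$ be the $\ell^q$-sum of $\mathbb{C}$ and the
spaces $E_{2^n}$, $n\in\mathbb{N}$. Then $X$ has cotype $q$ as well.
Fix $1/q<\theta<\nu<1/2$, set $g:=(\sum_nn^{-\theta q})^{-1/q}$, and consider
\[
\dot y=-y,\qquad\dot w_n=A_{2^n}w_n+gn^{-\theta}b_{2^n}v_n,\qquad
v=(v_n)_n\in c_0.
\]
By Lemma~\ref{lem:block} and \eqref{eq:elementary}, this system is
polynomially ISS with parameter $\alpha$, and $\gamma\leq2$. The feedback law
\[
f(t,\xi):=k\|\xi\|\big(n^{\theta-\nu}e^{i\omega_{2^n}t}\big)_{n\in\mathbb{N}}
\]
is continuous with values in $c_0$, because $n^{\theta-\nu}\to0$. It satisfies
$\|f(t,\xi)\|\leq k\|\xi\|$ and is Lipschitz in $\xi$ with constant $k$.
Hence the closed loop is forward complete.

Let $u=0$, $y(0)=1$, and $w_n(0)=0$ for all $n$. In what follows, $c$ does not
depend on $n$. Lemma~\ref{lem:block} gives
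\begin{equation}
\label{eq:record}
\left|w_n(t)\Big(\frac{t-\sigma}{2^n}\Big)\right|
\geq cn^{-\nu}\int_{\sigma-1/2}^\sigma\|x(s)\|\dd s
\qquad\text{for }\frac12\leq\sigma\leq t\leq2^n.
\end{equation}
We use this estimate twice. Since $\|x(s)\|\geq e^{-1}$ on $[0,1]$, the values
$\sigma\in[1/2,1]$ yield
\[
\|x(t)\|\geq\|w_j(t)\|\geq cj^{-\nu}2^{-j/q}
\qquad\forall j\in\mathbb{N},~\forall t\in[1,2^j].
\]
Choosing the smallest $j\in\mathbb{N}$ with $t\leq2^j$, we conclude that
\[
\|x(t)\|\geq cn^{-\nu}t^{-1/q}\qquad\forall t\in[1,2^n].
\]
We insert this into \eqref{eq:record} with $t=2^n$ and $\sigma=2^n\zeta$.
Writing $h:=2^{1-n}$, we obtain
\[
|w_n(2^n)(1-\zeta)|\geq cn^{-2\nu}2^{-n/q}\zeta^{-1/q}
\qquad\forall\zeta\in[h,1].
\]
The function that equals $\zeta^{-1/q}$ on $[h,1]$ and vanishes on $[0,h)$
has $L^{q,1}$-norm
\[
\frac1q\int_0^{1-h}(s+h)^{-1/q}s^{1/q-1}\dd s
\geq\frac1q\int_0^{1-h}\frac{\mathrm{d}s}{s+h}=\frac{(n-1)\log2}{q}.
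\]
Thus $2^{n/q}\|x(2^n)\|\geq c(n-1)n^{-2\nu}$, which tends to infinity
because $\nu<1/2$.
\qed
\end{proof}

\section{Conclusion}
Small-gain feedback need not preserve the parameter of polynomial ISS.
On state spaces of cotype $q$, it preserves every polynomial rate slower than
$t^{-1/q}$, and this threshold is sharp. Faster rates are preserved by
time-invariant, globally Lipschitz small-gain feedback if the input operator
is compact and the state space contains no copy of $c_0$. Our counterexamples
are abstract systems, and it would be interesting to know whether the loss of
decay occurs for damped wave or beam equations. We have also left aside
unbounded input operators and, apart from Theorem~\ref{thm:Hilbert},
the borderline case $\beta=q=2$.

\end{document}
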